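\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title[$\M$-Decomposability without Symmetry]
{$\M$-Decomposability, Scale Mixtures of Log-Concave Densities,
and Applications to Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{CN08} proved that the pseudo-volume $|\Sigma_f|^{1/2}$ of an elliptical
unimodal density is at most the sum of the pseudo-volumes of its mixture
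components. We replace the sum by a smaller power mean, whose order $2/(d+2)$
is optimal. We then pass to all scale mixtures of a centred log-concave density,
a class which contains the elliptical unimodal densities and needs no symmetry.
In one dimension, the inequality holds on this class with constant one. In $d$
dimensions, we determine the best constant to within a factor $e$. For $m$
components and $d\ge2$, we show that the logarithm of the best constant has the
exact order $\log m\cdot\log(1+\min\{m,d\}/\log m)$. In particular, for a fixed
number of components the constant is bounded independently of the dimension.
\end{abstract}

\maketitle

\section{Introduction}

The notion of $\M$-decomposability is due to \citet{CN09,CN08}. They measure the
scatter of a density $f$ on $\R^d$ by its \emph{pseudo-volume}
$V(f)=|\Sigma_f|^{1/2}$, where $\Sigma_f$ is the covariance matrix and $|\cdot|$
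the determinant. The density is \emph{$\M$-undecomposable} if every way of
writing it as a mixture $f=\alpha_1g_1+\dots+\alpha_mg_m$ satisfies
\begin{equation}\label{eq:CN}
V(f)\le V(g_1)+\dots+V(g_m).
\end{equation}
\citet{CN09} established Eq~\eqref{eq:CN} for symmetric unimodal densities on
the line with $m=2$. The main theorem of \citet{CN08} gives it for all $m$ and
$d$, provided that $f$ is elliptical unimodal with finite second moments.

Ellipticity excludes every skewed density. It cannot simply be dropped, because
Eq~\eqref{eq:CN} fails for the uniform density on a triangle. In this paper, we
study the inequality
\begin{equation}\label{eq:new}
V(f)\le K\,\Big\{\sum_{i=1}^m\alpha_i^{\frac d{d+2}}\,
V(g_i)^{\frac2{d+2}}\Big\}^{\frac{d+2}2},
\end{equation}
whose right side is at most $K\sum_iV(g_i)$. We allow $f$ to be any scale
mixture of a log-concave density about its mean, and the components are
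arbitrary. Our main result, Theorem~\ref{th:main}, has four parts.

First, elliptical unimodal densities satisfy Eq~\eqref{eq:new} with $K=1$. This
strengthens Eq~\eqref{eq:CN}, and the exponent $2/(d+2)$ cannot be lowered.
Second, $K=1$ is valid for the whole class when $d=1$, so all log-concave
densities on the line are $\M$-undecomposable. Third, the best $K$ that is valid
for all $m$ lies between $\kappa_d$ and $e\,\kappa_d$, where
\begin{equation}\label{eq:kappa}
\kappa_d=\frac{d!\,\omega_d}{(d+1)^{(d+1)/2}}
\sim\sqrt{\frac2{e\,d}}\,\Big(\frac{2\pi}e\Big)^{d/2}
\end{equation}
and $\omega_d$ is the volume of the unit ball. Fourth, for all $m,d\ge2$, the
logarithm of the best $K$ lies between two universal multiples of
\begin{equation}\label{eq:Lambda}
\Lambda(m,d)=\log m\cdot\log\Big(1+\frac{\min\{m,d\}}{\log m}\Big).
\end{equation}
Thus the constant is at most $\exp(C\log^2m)$ in every dimension, and no
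polynomial in $m$ would do. The lower bounds hold already for log-concave $f$
and the plain sum $\sum_iV(g_i)$.

The closest work known to us, apart from that of Chia and Nakano, is
\citet{BX}. For a log-concave mixture of two components with weights $\alpha$
and $1-\alpha$, they bound a normalized distance between the means and
covariances of the components by $C\sqrt{\log d}/\{\alpha(1-\alpha)\}$. Our
Lemma~\ref{lm:moments} is an estimate of this type for many components. We also
note that the entropy bound of \citet{OpenAI}, together with the standard bound
on the entropy of a mixture, gives $V(f)\le(2\pi/e)^{d/2}\sum_iV(g_i)$ for
log-concave $f$. By our results, that constant is too large by a factor of order
$\sqrt d$ for unrestricted $m$, and by an exponential factor for fixed $m$.

The upper bounds in the third and fourth parts each use a theorem from a 2026
preprint: the entropy bound just mentioned, and the Kannan--Lov\'asz--Simonovits
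inequality proved by \citet{BKL}, respectively. The first two parts and all the
lower bounds are independent of these preprints.

Section~\ref{sec:theory} contains the theory, and Section~\ref{sec:app} two
consequences for cluster analysis. A reader who wants only the latter needs
Definitions~\ref{def:mean} and \ref{def:class} and the statement of
Theorem~\ref{th:main}. Two technical lemmas are proved in the appendix.

\section{$\M$-Decomposability without Symmetry}\label{sec:theory}

\subsection{Extensions from Elliptical Densities}

All densities have finite second moments. A \emph{decomposition} of $f$ is an
identity $f=\sum_{i=1}^m\alpha_ig_i$ with densities $g_i$ and weights
$\alpha_i>0$. We write $\mu_i$, $\Sigma_i$ and $V_i$ for the mean, covariance
matrix and pseudo-volume of $g_i$. We represent a decomposition by a random pair
$(X,J)$ such that $P(J=i)=\alpha_i$ and $X$ has density $g_i$ given $J=i$. The
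Euclidean norm is $\|\cdot\|$, and $\|\xi\|_p=(\E\|\xi\|^p)^{1/p}$. The letters
$c,C$ denote positive universal constants which may change from line to line.

\begin{definition}[Power Means of a Decomposition]\label{def:mean}
For $p>0$, set
\[
M_p=\Big\{\sum_i\alpha_i\Big(\frac{V_i}{\alpha_i}\Big)^p\Big\}^{1/p},\qquad
M_0=\prod_i\Big(\frac{V_i}{\alpha_i}\Big)^{\alpha_i},\qquad
p_d=\frac2{d+2}.
\]
\end{definition}

The quantity $M_p$ is non-decreasing in $p$. Eq~\eqref{eq:CN} reads
$V(f)\le M_1$, while Eq~\eqref{eq:new} reads $V(f)\le KM_{p_d}$. The exponent
$d/(d+2)$ is familiar from quantization theory, see \citet{GL}. The quantity
$\log M_0$ occurs in the Kullback--Leibler argument of \citet{CN08} and in the
cross-entropy clustering of \citet{TS}.

A density is \emph{log-concave} if it equals $e^{-\varphi}$ for a convex
$\varphi:\R^d\to(-\infty,\infty]$. It is \emph{isotropic} if it has mean $0$ and
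covariance matrix $I$. The entropy $h(g)=-\int g\log g$ of any density on $\R^k$
obeys the Gaussian bound
\begin{equation}\label{eq:gauss}
h(g)\le\log V(g)+\tfrac k2\log(2\pi e).
\end{equation}
We shall use the following known results.

\begin{enumerate}
\item[(R1)] \citep[the lemma on minimum pseudo-volume]{CN08}.
Let $v_d=\omega_d^{-1}(d+2)^{-d/2}$. A density $g\le b$ on $\R^d$ has
$V(g)\ge v_d/b$. Equality holds if $g$ is uniform on an ellipsoid of volume
$1/b$.
\item[(R2)] \citep[a case of their localization theorem]{FG}.
Let $\zeta$ be continuous on $[-b,b]$. Among log-concave probability measures
$\nu$ on $[-b,b]$ with non-negative mean, point masses included,
$\int\zeta\,d\nu$ is maximized either by a point mass at some $x\ge0$, or by a
density of mean zero which is log-affine on an interval and vanishes elsewhere.
\item[(R3)] \citep[the sharp entropy bound]{OpenAI}.
A log-concave density $f$ on $\R^k$ has $h(f)\ge k+\log V(f)$.
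\item[(R4)] \citep[Theorem~1.1]{BKL}.
There is a universal $C_0\ge1$ such that
$\Var G(X)\le C_0\,\E\|\nabla G(X)\|^2$ whenever $X$ is isotropic log-concave
and $G$ is locally Lipschitz and square integrable.
\item[(R5)] \citep[the slicing theorem, in its standard functional form]{KL}.
There is a universal $C_1\ge1$ such that every isotropic log-concave density on
$\R^k$ is bounded by $C_1^k$.
\end{enumerate}

If $f$ is uniform on an ellipsoid, then $g_i\le\max(f)/\alpha_i$, and (R1) gives
$V_i/\alpha_i\ge V(f)$, as observed by \citet{CN08}. Hence
\begin{equation}\label{eq:uniform}
V(f)\le M_0\quad\text{when $f$ is uniform on an ellipsoid.}
\end{equation}

\subsection{Log-Concave Densities in One Dimension}

\begin{theorem}[Inequality on the Line]\label{th:line}
Every decomposition of a log-concave density $f$ on $\R$ satisfies
$V(f)\le M_{2/3}$.
\end{theorem}

For a non-negative function $g$ on the line, put
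\[
\Phi(g)=\Big\{\min_a\int(x-a)^2g(x)\,dx\Big\}^{1/3}.
\]
The theorem says that $\Phi(f)\le\sum_i\Phi(\alpha_ig_i)$. The components may
overlap and need not live on intervals. We handle this by finding a linear
minorant of $\Phi$ for the exponential density. The proof of the next lemma is
in Section~\ref{sec:exp}.

\begin{lemma}[Linear Minorant for the Exponential Density]\label{lm:exp}
Let $S(t)=\Phi(e^{-x}\,\I_{[0,t]})$. For every measurable
$\theta:[0,\infty)\to[0,1]$,
\[
\Phi(\theta\,e^{-x}\,\I_{[0,\infty)})\ge\int_0^\infty\theta(x)\,S'(x)\,dx .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:line}]
Suppose first that $f$ is log-affine on a compact interval and vanishes
elsewhere. If $f$ is uniform, use Eq~\eqref{eq:uniform}. Otherwise an affine
change of variable makes $f$ proportional to $e^{-x}\I_{[0,t]}$. Apply
Lemma~\ref{lm:exp} to $\theta_i=(\alpha_ig_i/f)\,\I_{[0,t]}$ and sum over $i$.
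The right sides add up to $S(t)$, which proves the theorem for such $f$.

Next, take points $a_i\in\R$ and weights $w_i>0$ with $\sum w_i=1$, and set
$\psi(x)=\min_i(x-a_i)^2/w_i^2$. We claim that every log-concave density $f$
satisfies
\begin{equation}\label{eq:dual}
\Phi(f)^3\le\int\psi f .
\end{equation}
Partition the line into sets $D_i$ on which the $i$th term attains the minimum.
For log-affine $f$, Jensen's inequality and the first paragraph give
\[
\int\psi f\ge\sum_i\frac{\Phi(f\,\I_{D_i})^3}{w_i^2}
\ge\Big\{\sum_i\Phi(f\,\I_{D_i})\Big\}^3\ge\Phi(f)^3 .
\]
Now apply (R2) to $\zeta(x)=x^2-bx-\psi(x)$. We have $\zeta\le0$ on $[0,b]$, and
we have just shown that $\zeta$ has non-positive integral against log-affine
densities of mean zero. So $\int\zeta f\le0$ for all log-concave $f$ of mean
zero on $[-b,b]$, which is Eq~\eqref{eq:dual} for these $f$. Translation and
truncation give Eq~\eqref{eq:dual} in general.

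Finally, given a decomposition, write $\Phi_i=\Phi(\alpha_ig_i)$ and choose
$a_i=\mu_i$ and $w_i=\Phi_i/\sum_j\Phi_j$. Then
$\int\psi f\le\sum_i\Phi_i^3/w_i^2=(\sum_i\Phi_i)^3$.
\end{proof}

\subsection{Log-Concave Densities with Any Number of Components}

\begin{theorem}[Inequality Independent of the Number of Components]\label{th:any}
Every decomposition of a log-concave density $f$ on $\R^d$ satisfies
$V(f)\le e\,\kappa_d\,M_0$.
\end{theorem}

We use the familiar lifting of $f$ to the epigraph of $-\log f$. The lifted
density is constant on horizontal slices, where (R1) is sharper than
Eq~\eqref{eq:gauss}. Lifting multiplies each pseudo-volume by a residual
standard deviation, and these extra factors cancel in the end.

\begin{proof}
Write $f=e^{-\varphi}$ and let $Y=\varphi(X)+\xi$, where $\xi$ is a standard
exponential variable independent of $(X,J)$. The pair $(X,Y)$ has the
log-concave density $e^{-y}\,\I_{y\ge\varphi(x)}$ on $\R^{d+1}$, whose entropy
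is $\E Y$. Let $\rho^2$ be the least mean squared error in predicting $Y$ by an
affine function of $X$. By the Schur complement formula, $(X,Y)$ has
pseudo-volume $V(f)\rho$. So (R3) gives
\begin{equation}\label{eq:lift1}
\E Y\ge d+1+\log V(f)+\log\rho .
\end{equation}
Define $\rho_i$ in the same way, conditionally on $J=i$. The overall best
predictor can be used within each component, so
$\sum_i\alpha_i\rho_i^2\le\rho^2$. Hence
\begin{equation}\label{eq:lift2}
\sum_i\alpha_i\log\rho_i\le\log\rho .
\end{equation}

In this paragraph, all moments are conditional on $J=i$. Let $k_i$ be the
density of $Y$ and $s_i^2$ its variance. Taking the Schur complement in the
other order, we get for a suitable vector $\beta$
\[
V_i\,\rho_i=s_i\,|\Cov(X-\beta Y)|^{1/2}\ge s_i\,|\E\Cov(X\mid Y)|^{1/2}.
\]
Given $Y=y$, the density of $X$ is at most $e^{-y}/\{\alpha_ik_i(y)\}$. By (R1),
\[
|\Cov(X\mid Y)|^{1/2}\ge v_d\,\alpha_i\,k_i(Y)\,e^{Y}.
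\]
Concavity of the log-determinant, followed by Eq~\eqref{eq:gauss} for $k_i$,
yields
\[
\log\frac{V_i\,\rho_i}{\alpha_i}
\ge\log v_d+\log s_i-h(k_i)+\E(Y\mid J=i)
\ge\log\frac{v_d}{\sqrt{2\pi e}}+\E(Y\mid J=i).
\]

Average over $i$ and use Eqs~\eqref{eq:lift1} and \eqref{eq:lift2}. The term
$\log\rho$ cancels, and with $n=d+1$ we obtain
$V(f)\le\sqrt{2\pi e}\,e^{-n}\,v_d^{-1}M_0$. Stirling's bound
$d!\ge\sqrt{2\pi}\,n^{n-1/2}e^{-n}$ gives
\[
v_d\,\kappa_d=\frac{d!}{n^{n/2}(n+1)^{(n-1)/2}}
\ge\sqrt{2\pi}\,e^{-n}\Big(\frac n{n+1}\Big)^{\frac{n-1}2}
\ge\sqrt{2\pi/e}\;e^{-n}.
\]
Therefore $\sqrt{2\pi e}\,e^{-n}\,v_d^{-1}\le e\,\kappa_d$.
\end{proof}

\subsection{Log-Concave Densities with $m$ Components}

\begin{theorem}[Inequality for a Given Number of Components]\label{th:few}
Every decomposition of a log-concave density $f$ on $\R^d$ into $m\ge2$
components satisfies $V(f)\le e^{C\Lambda(m,d)}M_0$.
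\end{theorem}

The main step is to bound the effect of the label $J$ on the first two moments
of $X$. The following lemma is proved in Section~\ref{sec:moments}.

\begin{lemma}[Moments of Mixture Components]\label{lm:moments}
Let $(X,J)$ represent a decomposition of an isotropic log-concave density on
$\R^d$ into $m\ge2$ components. Let $L=\log m$, and let $B$ be either $L^2$ or
$L\log(2+d/L)$. Then
\begin{equation}\label{eq:first}
\E\|\mu_J\|^2\le CB .
\end{equation}
If $H_1,\dots,H_m$ are symmetric matrices with $\|H_i\|_\op\le1$ and
$\E\|H_J\|_\HS^2\le\eta$, then
\begin{equation}\label{eq:second}
\E(X^TH_JX-\tr H_J)\le C(\sqrt{\eta B}+B).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:few}]
By affine invariance we may take $f$ isotropic, so that $V(f)=1$. Let
$\lambda_{i1},\dots,\lambda_{id}$ be the eigenvalues of $\Sigma_i$.

We first control the small eigenvalues. Choose any $k$ of the eigenvalues of
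$\Sigma_i$ and project onto the span of the corresponding eigenvectors. The
marginal of $f$ is isotropic and log-concave. By (R5), the marginal of $g_i$ is
at most $C_1^k/\alpha_i$, so its entropy is at least $\log(\alpha_iC_1^{-k})$.
With $C_2=2\pi e\,C_1^2$, Eq~\eqref{eq:gauss} shows that the chosen eigenvalues
satisfy
\begin{equation}\label{eq:subspace}
\sum\log\frac1{\lambda_{ij}}\le2\log\frac1{\alpha_i}+k\log C_2 .
\end{equation}
Taking $k=d$ gives $-\log M_0\le Cd$. Next, choose the eigenvalues that are less
than $\varepsilon=C_2^{-2}$. Then $k\log C_2$ is at most half of the left side
of Eq~\eqref{eq:subspace}, and so
\begin{equation}\label{eq:small}
\E\sum_{j:\,\lambda_{Jj}<\varepsilon}\log\frac1{\lambda_{Jj}}
\le4\sum_i\alpha_i\log\frac1{\alpha_i}\le4L\le CB .
\end{equation}

For the other eigenvalues, set $\chi(\lambda)=(\lambda-1)\min\{\lambda-1,1\}$
and $D=\E\sum_j\chi(\lambda_{Jj})$. Let $H_i$ have the eigenvectors of
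$\Sigma_i$ and the eigenvalues $\min\{\lambda_{ij}-1,1\}$. Then
$\|H_i\|_\op\le1$ and $\E\|H_J\|_\HS^2\le D$. By Lemma~\ref{lm:moments},
\[
D=\E\tr H_J(\Sigma_J-I)=\E(X^TH_JX-\tr H_J)-\E\,\mu_J^TH_J\mu_J
\le C(\sqrt{DB}+B).
\]
It follows that $D\le CB$.

Since $\E\tr\Sigma_J=d-\E\|\mu_J\|^2$, we have
\[
-2\log M_0\le-\E\log|\Sigma_J|
=\E\|\mu_J\|^2+\E\sum_j(\lambda_{Jj}-1-\log\lambda_{Jj}).
\]
For all $\lambda>0$,
\[
\lambda-1-\log\lambda\le C\chi(\lambda)
+\I_{\lambda<\varepsilon}\log(1/\lambda).
\]
Together with Eqs~\eqref{eq:first} and \eqref{eq:small}, this gives
$-\log M_0\le CB$ for both choices of $B$. We have now shown that
\[
-\log M_0\le C\min\{L^2,\ L\log(2+d/L),\ d\}.
\]
The minimum is at most $2\Lambda(m,d)$. To see this, use the first entry if
$m\le d$, noting that $m/L\ge\sqrt m$. Use the second if $L\le d<m$, and the
third if $d<L$.
\end{proof}

\subsection{Scale Mixtures of Log-Concave Densities}

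\begin{definition}[Scale Mixtures and Best Constants]\label{def:class}
The class $\mathcal S_d$ consists of the densities of the vectors $\mu+RZ$,
where $\mu\in\R^d$, $Z$ has a log-concave density with mean zero, and $R>0$ is
independent of $Z$ with $\E R^2<\infty$.

Consider decompositions with at most $m$ components. We denote by $K(m,d)$ the
least constant $K$ such that $V(f)\le KM_{p_d}$ for all such decompositions of
all $f\in\mathcal S_d$. We denote by $K_0(m,d)$ the least constant $K$ such that
$V(f)\le K\sum_iV_i$ for all such decompositions of all log-concave $f$ on
$\R^d$.
\end{definition}

The class $\mathcal S_d$ contains all log-concave densities, so
$1\le K_0(m,d)\le K(m,d)$. It also contains every elliptical unimodal density
$f$ with finite second moments, however heavy its tails. Indeed, the sets
$\{f>y\}$ are dilates of one ellipsoid about its centre, up to null sets. The
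identity $f=\int_0^\infty\I_{f>y}\,dy$ then gives the required representation,
with $Z$ uniform on an ellipsoid.

\begin{lemma}[Passage to Scale Mixtures]\label{lm:scale}
Let $Z$ have a density $f_0$ with mean zero. Suppose that $V(f_0)\le KM_{p_d}$
for all decompositions of $f_0$ with at most $m$ components. Then the same
holds for the density $f$ of $X=\mu+RZ$, for any $R>0$ independent of $Z$ with
$\E R^2<\infty$.
\end{lemma}

\begin{proof}
Let $q=d/(d+2)$. The function $N(b)=(\sum_ib_i^q)^{1/q}$ is concave and
coordinatewise increasing on the non-negative orthant. For any decomposition,
\begin{equation}\label{eq:N}
M_{p_d}^{2/d}=N(b),\qquad\text{where }b_i=|\alpha_i\Sigma_i|^{1/d}.
\end{equation}
Given a decomposition of $f$, generate its label by
$P(J=i\mid R,Z)=\alpha_ig_i(X)/f(X)$. Conditioning on $R=r$ gives a
decomposition of the density of $\mu+rZ$, with weights $\alpha_i(r)$ and
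covariance matrices $\Sigma_i(r)$. Set $b_i(r)=|\alpha_i(r)\Sigma_i(r)|^{1/d}$,
with the value zero if $\alpha_i(r)=0$. By hypothesis and scaling,
$N(b(r))\ge r^2\{V(f_0)/K\}^{2/d}$.

The law of total covariance shows that
$\alpha_i\Sigma_i-\E\{\alpha_i(R)\Sigma_i(R)\}$ is positive semidefinite. As
$|\cdot|^{1/d}$ is increasing and concave on such matrices, $b_i\ge\E\,b_i(R)$.
Since $\Sigma_f=\E R^2\cdot\Sigma_{f_0}$, we conclude that
\[
N(b)\ge\E N(b(R))\ge\E R^2\cdot\{V(f_0)/K\}^{2/d}=\{V(f)/K\}^{2/d}.\qedhere
\]
\end{proof}

\subsection{A Theorem on Scale Mixtures}

\begin{theorem}[Inequality on Scale Mixtures of Log-Concave Densities]
\label{th:main}
Let $\kappa_d$ and $\Lambda$ be as in Eqs~\eqref{eq:kappa} and
\eqref{eq:Lambda}.
\begin{enumerate}
\item[(a)] Every decomposition of an elliptical unimodal density $f$ with finite
second moments satisfies
\[
V(f)\le M_{p_d}\le V(g_1)+\dots+V(g_m).
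\]
For $0\le p<p_d$, the ratio $V(f)/M_p$ is unbounded on this class, even for
$m=2$.
\item[(b)] $K(m,1)=1$ for all $m$. In particular, all densities in
$\mathcal S_1$ are $\M$-undecomposable.
\item[(c)] For all $d\ge1$,
\[
\kappa_d\le\sup_mK_0(m,d)\le\sup_mK(m,d)\le e\,\kappa_d .
\]
\item[(d)] There are universal constants $c,C>0$ such that, for all $m,d\ge2$,
\[
c\,\Lambda(m,d)\le\log K_0(m,d)\le\log K(m,d)\le C\,\Lambda(m,d).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Recall that $M_0\le M_{p_d}\le M_1$, and note that $\Lambda$ increases with $m$.
The four upper bounds follow by applying Lemma~\ref{lm:scale} to
Eq~\eqref{eq:uniform} and to Theorems~\ref{th:line}, \ref{th:any} and
\ref{th:few}, respectively. It remains to give examples.

\emph{The exponent in} (a). We may assume $0<p<p_d$. Let $u_r$ be uniform on the
ball of radius $r$ about the origin. Take $f=(1-\alpha)u_1+\alpha u_r$ with
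$\alpha r^2=n$ fixed. Then
\[
\frac{V(f)}{V(u_1)}=(1-\alpha+n)^{d/2},\qquad
\Big\{\frac{M_p}{V(u_1)}\Big\}^p=(1-\alpha)^{1-p}+\alpha^{1-p/p_d}\,n^{dp/2}.
\]
As $\alpha\to0$, the ratio $V(f)/M_p$ tends to $(1+n)^{d/2}$, and $n$ is
arbitrary.

\emph{The lower bound in} (c). Let $f$ be uniform on the simplex
$\{x:x_j\ge0,\ \sum x_j\le1\}$, which has volume $1/d!$. Its covariance matrix
is $\{(d+1)I-\mathbf 1\mathbf 1^T\}/\{(d+1)^2(d+2)\}$, so
\[
V(f)=(d+1)^{-(d+1)/2}(d+2)^{-d/2}=\kappa_d\,v_d/d!\,.
\]
By Vitali's covering theorem, finitely many disjoint balls fill the simplex
apart from a remainder of volume less than $\delta$. Their pseudo-volumes add up
to at most $v_d/d!$. The boundary of the remainder is a null set, so the cubes
of a fine enough grid that meet the remainder have total volume less than
$2\delta$. Cut the remainder along this grid. By Hadamard's inequality, each
piece has pseudo-volume at most the volume of its cube. Thus
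$\sum_iV_i\le v_d/d!+2\delta$, and we let $\delta\to0$.

\emph{The lower bound in} (d). Put $\gamma=\log K_0\ge0$. Taking products of
densities and of their decompositions shows that
\begin{equation}\label{eq:product}
\gamma(mm',d+d')\ge\gamma(m,d)+\gamma(m',d'),
\end{equation}
and $\gamma$ is non-decreasing in both arguments. We need two basic examples.

First, cut the uniform density on the triangle $\{|y|\le x\le1\}$ along $x=1/2$.
The triangle has covariance matrix $\mathrm{diag}(1/18,1/6)$. The left piece is
a copy at half the scale, and the right piece has covariance matrix
$\mathrm{diag}(13/648,5/24)$. Therefore
\begin{equation}\label{eq:triangle}
\frac{V_1+V_2}{V(f)}=\frac{3+\sqrt{65}}{12}<0.93,
\end{equation}
and $\gamma(2,2)>0$.

Second, let $X$ have $n$ independent standard exponential coordinates, and let
$J$ be the index of the largest. Here $V(f)=1$. The $i$th coordinate of $\mu_i$
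is the expected maximum $e_n=\sum_{k\le n}1/k$. By symmetry and the law of total
variance,
\[
\tr\Sigma_i=n-\|\mu_i-\mathbf 1\|^2\le n-(e_n-1)^2 .
\]
Since $\log|\Sigma_i|\le\tr\Sigma_i-n$, we get
$\gamma(n,n)\ge\frac12(e_n-1)^2-\log n$. Using $\gamma(n,n)\ge\gamma(2,2)$ for
small $n$, we conclude that $\gamma(n,n)\ge c\log^2n$ for all $n\ge2$.

Now let $L=\log m$ and $s=\min\{m,d\}$. If $s<3L$, put
$k=\min\{\lfloor d/2\rfloor,\lfloor\log_2m\rfloor\}$. Then $k\ge s/6$ and
$\Lambda(m,d)\le s$, so Eq~\eqref{eq:product} gives
$\gamma(m,d)\ge k\,\gamma(2,2)\ge c\,\Lambda(m,d)$.

If $s\ge3L$, then $m\ge3$ and $L>1$. Put $n=\lfloor s/L\rfloor\in[3,m]$ and
$k=\lfloor L/\log n\rfloor\ge1$. Then $n^k\le m$ and $nk\le d$. Also
$k\ge L/(2\log n)$ and $1+s/L\le n^2$. Hence
\[
\gamma(m,d)\ge k\,\gamma(n,n)\ge\tfrac c2\,L\log n\ge\tfrac c4\,\Lambda(m,d).
\qedhere
\]
\end{proof}

\begin{remark}\label{rm:unimodal}
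For $d\ge2$, no finite constant works for all densities with convex level sets,
even for symmetric densities and two components. Let $u$ be uniform on
$[-1,1]^d$, and $u'$ on $Q=[-1,1]^{d-1}\times[-\delta,\delta]$. For
$0<\epsilon<1$, take $f=\epsilon^3u+(1-\epsilon^3)u'$. Let $\alpha_1g_1$ be the
restriction of $(1-\epsilon^3)u'$ to $\{|x_1|>\epsilon\}$, and let $\alpha_2g_2$
be the rest of $f$. The weight $\beta$ of $u$ within $g_2$ is at most
$\epsilon^2$. As $\delta\to0$, we have $V_1\to0$ and
\[
3^{d/2}V(f)\to\epsilon^{3/2},\qquad
3^{d/2}V_2\to\sqrt{\beta\{\beta+(1-\beta)\epsilon^2\}}\le\sqrt2\,\epsilon^2 .
\]
So $V(f)/(V_1+V_2)$ is unbounded.
\end{remark}

\section{Applications to Clustering}\label{sec:app}

\subsection{The Number of Clusters}

Let $\Sigma_w=\sum_i\alpha_i\Sigma_i$ be the pooled within-cluster covariance
matrix. \citet{Marriott} proposed choosing the number of clusters by minimizing
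$m^2|\Sigma_w|$. The exponent $p_d$ lets us analyse this rule at the population
level.

\begin{corollary}[Inequality on Pooled Covariance]
For $f\in\mathcal S_d$, every decomposition into $m$ components satisfies
$|\Sigma_f|\le K(m,d)^2\,m^2|\Sigma_w|$. If $f$ is elliptical unimodal, or if
$d=1$, then $|\Sigma_f|\le m^2|\Sigma_w|$, so a single cluster is optimal under
Marriott's rule.
\end{corollary}

\begin{proof}
With $b_i$ as in Eq~\eqref{eq:N}, Minkowski's determinant inequality and
H\"older's inequality give $|\Sigma_w|^{1/d}\ge\sum_ib_i\ge m^{-2/d}N(b)$. Thus
$M_{p_d}\le m|\Sigma_w|^{1/2}$, and Theorem~\ref{th:main} applies.
\end{proof}

\subsection{Splitting Skewed Clusters}

The algorithm of \citet{CN08} splits a cluster when $(V_1+V_2)/V(f)$ is below
about $1.05$, and merges two clusters when the ratio is at least about $0.95$.
For a log-concave cluster on the line, Theorem~\ref{th:main}(b) shows that the
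two parts of any split pass the merging test at the population level, whatever
the skewness. In the plane, Eq~\eqref{eq:triangle} shows that the two parts of a
triangle can fail it. By Theorem~\ref{th:main}(d), however, there is a positive
threshold, the same in all dimensions, below which the ratio never falls for
$f\in\mathcal S_d$.

\section{Conclusion}

We strengthened the inequality of Chia and Nakano to the optimal power mean, and
extended it from elliptical unimodal densities to scale mixtures of log-concave
densities. The constant remains one on the line. In higher dimensions, the
simplex is extremal up to a factor $e$ when the number of components is free,
and Eq~\eqref{eq:Lambda} gives the order of the logarithm of the constant when
that number is fixed. Remark~\ref{rm:unimodal} shows that unimodality alone
gives no such bound.

We have not determined whether $\sup_mK_0(m,d)=\kappa_d$ for $d\ge2$. For $d=1$
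this is Theorem~\ref{th:main}(b), as $\kappa_1=1$. We have also not computed the
universal constants in Theorem~\ref{th:main}(d), which a practical splitting
threshold would require.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lm:exp}}\label{sec:exp}

For $0\le s<t$, let $F$ be the mass of $e^{-x}\I_{[s,t]}$, and let $\mu$ and
$\sigma^2$ be its mean and variance after normalization. Put $l=\mu-s$,
$r=t-\mu$ and $S(s,t)=(F\sigma^2)^{1/3}$. Thus $S(t)=S(0,t)$ and $S(\infty)=1$.
Differentiation gives
\[
\partial_tS^3=r^2e^{-t},\qquad\partial_sS^3=-l^2e^{-s},\qquad
\partial_sr=-l\,e^{-s}/F .
\]
With $y=(t-s)/2$ and $\mathcal L(y)=\coth y-1/y$, we have
\[
r=y(1+\mathcal L),\qquad l=y(1-\mathcal L),\qquad\sigma^2=y^2\mathcal L',\qquad
1-\mathcal L^2=\mathcal L'+2\mathcal L/y .
\]
Lazarevi\'c's classical inequality $(\sinh y/y)^3\ge\cosh y$ says that
$\mathcal L''\le0$. As $\mathcal L(0+)=0$, it follows that
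$\mathcal L/y\ge\mathcal L'$, and so $lr\ge3\sigma^2$. Consequently
\begin{equation}\label{eq:mono}
\partial_s\log\frac{r^3}{S^3}
=\frac{l\,e^{-s}}F\Big(\frac l{\sigma^2}-\frac3r\Big)\ge0 .
\end{equation}
Hence $\partial_tS(s,t)=\frac13e^{-t}(r/S)^2$ is non-decreasing in $s$.
Integrating in $t$ proves the lemma for intervals:
\begin{equation}\label{eq:interval}
S(s,t)\ge S(t)-S(s),\qquad0\le s<t\le\infty .
\end{equation}

Now write $r(t)=r(0,t)$ and $\ell(t)=r(t)/S(t)$, so that
$S'=\frac13e^{-t}\ell^2$. We claim that
\begin{equation}\label{eq:lip}
0\le\ell'\le1 .
\end{equation}
We have $r(t)=y+y\coth y-1$ with $y=t/2$. This function is increasing, and it is
convex because $(y\coth y)''=2(y\coth y-1)/\sinh^2y\ge0$. Its slope tends to
one, so $0<r'\le1$. The ratio $(r^3)'/(S^3)'=3r'e^t$ is increasing, and $r^3$
and $S^3$ both vanish at zero. Therefore $\ell^3=r^3/S^3$ is increasing, which
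gives $\ell'\ge0$.

By translation, $r(s,t)/S(s,t)=e^{s/3}\ell(t-s)$. So Eq~\eqref{eq:mono} says
that $e^{-t/3}\ell(t)$ is non-increasing, that is, $\ell'\le\ell/3$. This proves
$\ell'\le1$ where $\ell\le3$. Where $\ell(t)>3$, the same monotonicity gives
\[
1-S(t)=\frac13\int_t^\infty e^{-u}\ell(u)^2\,du\le e^{-t}\ell(t)^2
\le\ell(t)S'(t).
\]
Then $S\ell'=r'-\ell S'\le1-(1-S)=S$, and Eq~\eqref{eq:lip} is proved.

Finally, let $w=\int_0^\infty\theta S'\in[0,1]$. Fix $a\in\R$, and for $x>0$ set
\[
k(x)=3w^2S'(x)-(x-a)^2e^{-x}=e^{-x}\{w^2\ell(x)^2-(x-a)^2\}.
\]
We have $k(x)\ge0$ exactly when $x-w\ell(x)\le a\le x+w\ell(x)$. Both bounds are
non-decreasing in $x$ by Eq~\eqref{eq:lip}, so $\{k\ge0\}$ is an interval. If it
has endpoints $s<t$, put $z=S(t)-S(s)$. Eq~\eqref{eq:interval} gives
\[
\int_0^\infty\theta k\le\int_s^tk\le3w^2z-z^3\le2w^3 .
\]
The same final bound is trivial if the interval is empty or a point. Hence
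$\int_0^\infty(x-a)^2\theta(x)e^{-x}dx\ge3w^3-2w^3=w^3$ for every $a$. \qed

\subsection{Stochastic Localization}\label{sec:SL}

We recall the stochastic localization of \citet{Eldan}, in the filtering form
described by \citet{EM}. Let $(X,J)$ be as in Lemma~\ref{lm:moments}. Let
$\theta_t=tX+\beta_t$, where $\beta$ is a standard Brownian motion in $\R^d$
independent of $(X,J)$. Write $\E_t$, $\Var_t$ and $\Cov_t$ for moments
conditional on $\mathcal F_t=\sigma(\theta_s:s\le t)$. Put $a_t=\E_tX$ and
$A_t=\Cov_t(X)$.

The conditional density of $X$ is proportional to
$\exp(\theta_t\cdot x-t\|x\|^2/2)f(x)$. It is log-concave, and the inequality of
\citet{BL} gives
\begin{equation}\label{eq:BL}
\Var_tG(X)\le t^{-1}\,\E_t\|\nabla G(X)\|^2,\qquad\|A_t\|_\op\le1/t .
\end{equation}
The process $W_t=\theta_t-\int_0^ta_s\,ds$ is an $\mathcal F_t$-Brownian motion.
For $\xi=\xi(X,J)$ of polynomial growth, the standard filtering equations are
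\begin{equation}\label{eq:filter}
d\,\E_t\xi=\Cov_t(\xi,X)\cdot dW_t,\qquad
dA_t=\sum_k\Theta_k\,dW_t^k-A_t^2\,dt .
\end{equation}
Here the entries $\Theta_{ijk}$ of the matrices $\Theta_k$ are the conditional
centred third moments of $X$.

The next lemma is an estimate of the type introduced by \citet{Guan}, and we
follow his idea of applying It\^o's formula to $\tr F(A_t)$. With (R4)
available, a single explicit function $F$ is enough.

\begin{lemma}[Large Eigenvalues]\label{lm:eigen}
Let $c_0=1/(64C_0)$. For every $t>0$, the eigenvalues $\lambda_j$ of $A_t$
satisfy
\[
\E\sum_{j:\,\lambda_j>4}\lambda_j^3\le C\,d\,e^{-c_0/t}.
\]
\end{lemma}

\begin{proof}
Let $Y$ be isotropic log-concave and $T=\E(Y_i\,YY^T)$. By (R4),
\[
\|T\|_\HS^2=\E(Y_i\,Y^TTY)\le\{\Var(Y^TTY)\}^{1/2}\le2\sqrt{C_0}\,\|T\|_\HS .
\]
Apply this to the conditional law of $A_t^{-1/2}(X-a_t)$. In an eigenbasis of
$A_t$, we get $\Theta_{ijk}^2=\lambda_i\lambda_j\lambda_k\tau_{ijk}^2$, where
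$\tau$ is symmetric and $\sum_{j,k}\tau_{ijk}^2\le4C_0$ for every $i$.

Fix $q>0$ and let $F(\lambda)=\lambda(1+y)e^{-y}$, where $y=q/\sqrt\lambda$.
Then $F(\lambda)/\lambda$ is increasing, and
\[
F'(\lambda)=(1+y+y^2/2)\,e^{-y}>0,\qquad
\lambda^2F''(\lambda)=\frac{q^2}4\,y\,e^{-y}
\le\frac{q^2}4\,\frac{F(\lambda)}\lambda .
\]
Let $F'[\cdot,\cdot]$ denote the divided difference of $F'$, equal to $F''$ on
the diagonal. By Cauchy's mean value theorem for $F'(\lambda)$ and $-1/\lambda$,
we have $\lambda_i\lambda_jF'[\lambda_i,\lambda_j]=z^2F''(z)$ for some $z$
between $\lambda_i$ and $\lambda_j$. With
$\lambda^*=\max\{\lambda_i,\lambda_j,\lambda_k\}$, it follows that
\[
\lambda_i\lambda_j\lambda_k\,F'[\lambda_i,\lambda_j]\le\frac{q^2}4F(\lambda^*)
\le\frac{q^2}4\{F(\lambda_i)+F(\lambda_j)+F(\lambda_k)\}.
\]
By It\^o's formula and the Daleckii--Krein formula, the drift of $\tr F(A_t)$ is
\[
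-\sum_i\lambda_i^2F'(\lambda_i)
+\frac12\sum_{i,j,k}F'[\lambda_i,\lambda_j]\,\Theta_{ijk}^2
\le2C_0\,q^2\tr F(A_t).
\]
So $e^{-2C_0q^2t}\tr F(A_t)$ is a non-negative local supermartingale. As
$A_0=I$,
\[
\E\tr F(A_t)\le d\,(1+q)\,e^{-q+2C_0q^2t}.
\]
For $\lambda>4$ we have $F(\lambda)\ge\lambda(1+q/2)e^{-q/2}$. For the given
$t$, choose $q=1/(8C_0t)$ to obtain
$\E\sum_{\lambda_j>4}\lambda_j\le2d\,e^{-2c_0/t}$. The lemma follows, since
$\lambda_j\le1/t$ and $t^{-2}e^{-c_0/t}\le C$.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:moments}}\label{sec:moments}

\emph{The case $B=L^2$.}
For $p\ge2$ and locally Lipschitz $G$ of polynomial growth, (R4) has the
standard consequence
\begin{equation}\label{eq:Lp}
\|G(X)-\E G(X)\|_p\le Cp\,\|\nabla G(X)\|_p .
\end{equation}
Indeed, subtract a median from $G$, and let $U=\mathrm{sgn}(G)|G|^{p/2}$. Then
$U$ has median zero, so $\E U^2\le2\Var U$. By (R4) and H\"older's inequality,
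$\|G\|_p^p\le Cp^2\|G\|_p^{p-2}\|\nabla G\|_p^2$, which gives Eq~\eqref{eq:Lp}.

Take $p=2+L\le4L$. Suppose that random variables $Q_i$ satisfy
$\|Q_i\|_p\le s_i$. Then $\|Q_J/s_J\|_p\le m^{1/p}\le e$, with $0/0=0$, and
therefore
\begin{equation}\label{eq:select}
\E Q_J\le e\,\|s_J\|_2 .
\end{equation}
For $Q_i=\mu_i\cdot X$, Eq~\eqref{eq:Lp} allows $s_i=Cp\|\mu_i\|$. Since
$\E Q_J=\E\|\mu_J\|^2$, this proves Eq~\eqref{eq:first}. Next,
Eq~\eqref{eq:Lp} for $G(x)=\|H_ix\|$ gives $\|H_iX\|_p\le\|H_i\|_\HS+Cp$. So for
$Q_i=X^TH_iX-\tr H_i$ it allows $s_i=Cp(\|H_i\|_\HS+p)$, and
Eq~\eqref{eq:select} proves Eq~\eqref{eq:second}.

\smallskip
\emph{The case $B=L\log(2+d/L)$.}
We follow the label $J$ along the process of Section~\ref{sec:SL}. Put
\[
\pi_{i,t}=P(J=i\mid\mathcal F_t),\qquad
u_{i,t}=\E(X\mid\mathcal F_t,J=i)-a_t,\qquad u_t=u_{J,t}.
\]
Thus $u_0=\mu_J$. By the law of total covariance,
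\begin{equation}\label{eq:total}
\E_t(u_tu_t^T)\preceq A_t .
\end{equation}
By Eq~\eqref{eq:filter}, $d\pi_{i,t}=\pi_{i,t}\,u_{i,t}\cdot dW_t$. The process
$-\sum_i\pi_{i,t}\log\pi_{i,t}$ takes values in $[0,L]$ and has drift
$-\frac12\E_t\|u_t\|^2$. Hence
\begin{equation}\label{eq:energy}
\int_0^\infty\|u_t\|_2^2\,dt\le2L .
\end{equation}
If $Q$ is a polynomial in $X$, the martingales $\pi_{i,t}$ and $\E_tQ$ are
bounded in $L^2$. The product rule gives, for $0\le t\le t'\le\infty$,
\begin{equation}\label{eq:prod}
\E_t(\pi_{i,t'}\,\E_{t'}Q)-\pi_{i,t}\,\E_tQ
=\E_t\int_t^{t'}\pi_{i,s}\,\Cov_s(Q,X)\cdot u_{i,s}\,ds .
\end{equation}
Since $\theta_s/s\to X$, the first term equals $\E_t(\I_{J=i}\,Q)$ when
$t'=\infty$.

We first prove Eq~\eqref{eq:first}. Let $t_0=c_0/\log(2+d/L)\le1$, so that
$L/t_0\le CB$ and $d\,e^{-c_0/t_0}\le L$. For $t\le t_0$, split $u_t$ according
to the eigenvalues of $A_t$ that are at most $4$ and those that exceed $4$.
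Eq~\eqref{eq:total} and Lemma~\ref{lm:eigen} give
\begin{equation}\label{eq:early}
\|A_tu_t\|_2^2\le16\,\|u_t\|_2^2+\E\sum_{\lambda_j>4}\lambda_j^3
\le16\,\|u_t\|_2^2+CL .
\end{equation}
For $t>t_0$ we use $\|A_t\|_\op\le1/t$. By Eq~\eqref{eq:energy} and the
Cauchy--Schwarz inequality,
\[
\int_0^\infty\|A_tu_t\|_2\,dt
\le4\sqrt{2Lt_0}+Ct_0\sqrt L+\sqrt{2L/t_0}\le C\sqrt B .
\]
Eq~\eqref{eq:prod}, applied to the coordinates of $X$ with $t'=\infty$, says
that
\[
u_t=\E\Big(\int_t^\infty A_su_s\,ds\ \Big|\ \mathcal F_t,J\Big).
\]
By the inequalities of Jensen and Minkowski, $\|u_t\|_2\le C\sqrt B$ for every
$t\ge0$. At $t=0$ this is Eq~\eqref{eq:first}.

We turn to Eq~\eqref{eq:second}. The last bound and Eq~\eqref{eq:early} give
$\E(u_t^TA_tu_t)\le CB$ for $t\le t_0$. For $t>t_0$ we have
$\E(u_t^TA_tu_t)\le\|u_t\|_2^2/t$. Therefore
\[
\Gamma:=\int_0^\infty\Big\{\frac{\E(u_t^TA_tu_t)}t\Big\}^{1/2}dt
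\le C\sqrt{Bt_0}+\sqrt{2L/t_0}\le C\sqrt B .
\]
Let $\mathcal H$ be the set of all tuples $H=(H_1,\dots,H_m)$ that satisfy the
hypotheses of the lemma for the given $\eta$. For $0\le t\le\infty$, define
\[
y(H,t)=\E\sum_i\pi_{i,t}\,\E_t(X^TH_iX-\tr H_i).
\]
Let $y^*\in[0,2d]$ be its supremum over $H\in\mathcal H$ and $t$. We have
$y(H,0)=0$, while $y(H,\infty)$ is the left side of Eq~\eqref{eq:second}. If
$H\in\mathcal H$, then $H^2=(H_1^2,\dots,H_m^2)$ is also in $\mathcal H$. Hence
\begin{equation}\label{eq:square}
\E\sum_i\pi_{i,s}\,\E_s\|H_iX\|^2=y(H^2,s)+\E\|H_J\|_\HS^2\le y^*+\eta .
\end{equation}
By Eq~\eqref{eq:BL},
\[
\Cov_s(X^TH_iX,X)\cdot u_{i,s}
\le\Big(\frac4s\,\E_s\|H_iX\|^2\Big)^{1/2}(u_{i,s}^TA_su_{i,s})^{1/2}.
\]
Insert this in Eq~\eqref{eq:prod} with $t=0$ and sum over $i$. The
Cauchy--Schwarz inequality and Eq~\eqref{eq:square} give
$y^*\le2\Gamma\sqrt{y^*+\eta}$. Solving this inequality, we obtain
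\[
y^*\le2\Gamma\sqrt\eta+4\Gamma^2\le C(\sqrt{\eta B}+B),
\]
which proves Eq~\eqref{eq:second}. \qed

\end{document}
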